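\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{applemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{Technical}{Technical Discussion}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\cA}{\mathcal A}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}

\title{From $k\log p$ to $\sqrt{kp}$:\\ On the price of a worst-case tractable prior in sparse regression, assuming $\NP\ne\RP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with unit Gaussian noise and $p$ coefficients, of which at most $k$ are not zero. Call a prior feasible if its posterior can be sampled approximately in polynomial time on every data set, whatever the number of observations. We determine how accurate such a prior can be. Suppose that $\NP\ne\RP$, that the design is standard Gaussian, and that $k\ll p$ and the sample size $n$ are fixed powers of $p$. Then the best squared contraction rate of a feasible prior, over the sparse vectors in the unit ball, is $\min\{1,\sqrt{kp}/n\}$, up to an arbitrarily small power of $p$.

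The lower bound holds for infinitely many $p$. It assumes nothing about the form of the prior, which may even be tuned to $n$ and $k$. Where the rate tends to zero, it is attained by the Bayesian lasso. Thus a prior that can always be updated needs about $\sqrt{kp}$ observations, while the lasso needs $k\log p$. Under the randomized exponential time hypothesis the lower bound holds already when $k$ is a large power of $\log p$, and the gap between the two sample sizes is then exponential in a power of the smaller one.
\end{abstract}

\section{Introduction and summary}

The classical arguments for the Bayesian paradigm do not ask whether the posterior can be computed. With a few parameters this does little harm. With many parameters the choice of a prior is a compromise between what is believed, what works, and what can be run. In this note we ask how good the best compromise is.

Ritov (2025), continuing Ritov, Bickel, Gamst and Kleijn (2014), distinguishes the subjective S-Bayesian, whose prior is a belief held before the data are seen, from the formal F-Bayesian, who selects a prior for the analysis at hand. He argues through examples that the first position is not feasible in ultra-high dimension. One of his central examples is sparse regression, where the successful priors are adjusted to the sample size. Examples leave room for the reply that a better prior has not yet been found. We give a result about all priors.

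A belief is not discarded when more observations arrive. So a statistician who wants to be sure of acting on her belief must be able to compute its posterior for whatever data she is given. We call such a prior feasible. The corresponding demand is met by the lasso of Tibshirani (1996), which is a convex program for every data set. With a standard Gaussian design its squared error is of order $k\log p/n$ (Bickel, Ritov and Tsybakov, 2009; Raskutti, Wainwright and Yu, 2010). For this design, and when $k\ll p$ is a power of $p$, the numbers of observations needed for consistency compare as follows.
\begin{enumerate}
\item The frequentist needs about $k\log p$.
\item So does the Bayesian with unlimited computing time (Castillo, Schmidt-Hieber and van der Vaart, 2015).
\item The Bayesian with a feasible prior needs about $\sqrt{kp}$, unless $\NP=\RP$. This many suffice, with independent double-exponential coefficients.
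\end{enumerate}
The third statement is our result, and ``about'' in it allows for an arbitrarily small power of $p$. The double-exponential prior is the Bayesian lasso of Park and Casella (2008), with a fixed scale. Castillo et al.\ (2015) showed that its posterior is too diffuse when it is tuned like the lasso. We find that no feasible prior improves on the best exponent it can reach. This covers spike-and-slab priors, continuous shrinkage priors, hierarchical and dependent priors, and priors that have not been proposed.

Earlier work on computation treats particular priors. Yang, Wainwright and Jordan (2016), Montanari and Wu (2024), and Kumar, Sarkar, Tian and Zhu (2025, 2026) give fast samplers under conditions on the design and on the way the data were generated. As Montanari and Wu note, worst-case hardness for a spike-and-slab prior follows from Natarajan (1995). Gupta, Jalal, Parulekar, Price and Xun (2024) construct a prior that is easy to sample and has a cryptographically hard posterior. For neural networks, McDonald and Barron (2024) describe one prior with fast sampling and another with good risk, and report that they could not obtain both together.

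There are also lower bounds for polynomial time estimators. Zhang, Wainwright and Jordan (2014) and Foster, Karloff and Thaler (2015) treat estimators that must be sparse. Buhai, Ding and Tiegel (2024) remove this restriction under an average-case conjecture. Those results concern badly conditioned designs. Here accuracy is measured on a design for which estimation is easy, and the posterior draws need not be sparse.

Section \ref{sec:math} gives the definitions and the results. Section \ref{sec:wrong} explains the obstruction: accuracy requires prior mass near sparse vectors, and a feasible prior cannot have it. The reduction is analyzed in Appendix \ref{app:red}, and the other proofs are in Appendix \ref{app:proofs}.

\section{The mathematical framework}\label{sec:math}

\subsection{Two demands from a prior}

We observe $Y=X\beta+\xi$, where $X$ is an $n\times p$ matrix and $\xi\sim N(0,I_n)$ is independent of $X$. A prior $\pi=\pi_p$ is any Borel probability measure on $\R^p$. It does not depend on the realized data. Its posterior given a data set $(X,y)$ is
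\[
\pi^{X,y}(d\gamma)\propto e^{-\|y-X\gamma\|^2/2}\,\pi(d\gamma).
\]

The first demand is accuracy. As in Ritov (2025), we measure it by the distance between $\beta$ and a draw $\beta^\pi$ from the posterior. Let $\rho(\pi)$ be the infimum of all $\rho$ such that
\[
P_\beta\bigl(\|\beta^\pi-\beta\|\le\rho\bigr)\ge\tfrac12
\quad\text{whenever }\|\beta\|_0\le k\text{ and }\|\beta\|\le1 .
\]
The probability is over the data and the draw. A sequence of priors is \emph{persistent} if $\rho(\pi_p)\to0$.

The second demand is computational. The sequence $(\pi_p)$ is \emph{feasible} if there is a randomized algorithm, the sampler, with the following properties.
\begin{itemize}
\item Its input is a tolerance $\varepsilon>0$ and a data set $(X,y)$ with $p$ covariates, any number of rows, and rational entries in $[-1,1]$.
\item Its running time is polynomial in the length of the input and in $1/\varepsilon$.
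\item Its output can be coupled with a draw from $\pi_p^{X,y}$ so that the two are within distance $\varepsilon$ with probability at least $3/4$.
\end{itemize}
A row $(x,y)$ has the same effect on the posterior as $j^2$ copies of $(x/j,y/j)$. Hence the sampler also handles data with polynomially bounded entries.

We use one of two standard hypotheses. The first, $\NP\ne\RP$, says that 3SAT has no randomized polynomial time algorithm. The second, the randomized exponential time hypothesis, says that 3SAT with $s$ variables has no randomized algorithm with running time $2^{o(s)}$.

\subsection{No feasible prior is much better than the Bayesian lasso}

Write $1_S$ for the indicator vector of $S\subset\{1,\dots,p\}$.

\begin{theorem}\label{th:lower}
For every $0<\delta<1/2$ there is a constant $C_\delta$ for which the following holds. Let $k=k_p$ and $n=n_p$ satisfy $p/k\to\infty$ and $n\le p^{O(1)}$. Let the design be fixed or random, with $\E X^\top X\preceq nI$. Assume that either
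\begin{itemize}
\item[(a)] $\NP\ne\RP$, and $k\ge p^\alpha$ for some $\alpha>0$; or
\item[(b)] the randomized exponential time hypothesis holds, and $k\ge(\log p)^{C_\delta}$.
\end{itemize}
Put
\[
\Delta=\min\Bigl\{1,\ \frac kn\Bigl(\frac pk\Bigr)^{1/2-\delta}\Bigr\}.
\]
Then every feasible sequence of priors has $\rho^2(\pi_p)\ge\Delta/64$ for infinitely many $p$.

More precisely, let $a$ be the largest integer power of $2$ with $ka^2\le\Delta$. For infinitely many $p$, and for all but a fraction $e^{-k}$ of the sets $S$ of size $k$, the vector $\beta=a1_S$ satisfies
\[
P_\beta\bigl(\|\beta^\pi-\beta\|\le\|\beta\|/4\bigr)<\tfrac12 .
\]
\end{theorem}

Accuracy is tested at a single sample size, which may be known when the prior is chosen. The failure occurs at almost every support, so it cannot be dismissed as a matter of a few exceptional parameters.

The matching upper bound needs no complexity assumption.

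\begin{theorem}\label{th:upper}
Let $X$ have independent $N(0,1)$ entries, with $p\ge2$ and $k\ge1$. Let the coordinates be independent under $\pi$, with density $\frac\lambda2e^{-\lambda|t|}$. There are absolute constants $C,C'$ such that, if $n\ge Ck\log p$ and $\lambda^2\ge C(n+p)\log^2p$, then
\[
\rho^2(\pi)\le C'\Bigl(\frac{k\lambda^2}{n^2}+\frac{p\log^2p}{\lambda^2}\Bigr).
\]
These priors are feasible whenever $\lambda=\lambda_p\le p^{O(1)}$ is a positive integer computable in time $p^{O(1)}$.
\end{theorem}

\begin{corollary}
Let the design be standard Gaussian, $k=\lceil p^\alpha\rceil$ and $n=\lceil p^\theta\rceil$, with rational $0<\alpha<1$ and $\theta>0$. Put $e_*=\max\{0,\theta-(1+\alpha)/2\}$. Some feasible sequence has $\rho^2=O(p^{-e_*}\log p)$. If $\NP\ne\RP$, then no feasible sequence has $\rho^2=O(p^{-e_*-\varepsilon})$ for any $\varepsilon>0$, and none is persistent when $\theta<(1+\alpha)/2$.
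\end{corollary}

\begin{proof}
If $e_*>0$, take $\lambda^2\asymp n\sqrt{p/k}\,\log p$ in Theorem \ref{th:upper}. If $e_*=0$, take the point mass at $0$. The other claims follow from Theorem \ref{th:lower} with a small $\delta$.
\end{proof}

\begin{example}
The threshold $\sqrt{kp}$ is attained by a prior that involves neither $n$ nor $k$. Take $\lambda\asymp\sqrt p\log^2p$. By Theorem \ref{th:upper}, this prior is persistent for the Gaussian design whenever $\sqrt{kp}\log^2p\ll n\le p$. So the S-Bayesian can handle some problems with many more parameters than observations.
\end{example}

\begin{example}
She cannot handle ultra-high dimension, if the randomized exponential time hypothesis holds. Take a Gaussian design, $k=\lceil(\log p)^C\rceil$ with $C\ge\max\{2,C_\delta\}$, and $n=k^2$. Then $p$ is exponential in a power of $n$, and the error of the lasso tends to $0$. By Theorem \ref{th:lower}(b), no feasible sequence of priors is persistent. The same is true if $n$ is increased to $p^{1/2-\delta}$.
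\end{example}

\section{What goes wrong}\label{sec:wrong}

\subsection{Accuracy needs prior mass}

The usual contraction argument, as in Ghosal, Ghosh and van der Vaart (2000), goes from prior mass to accuracy. We need the opposite direction. A prior may put most of its mass far from the origin without affecting the posterior, so we first remove that mass by a Gaussian factor.

\begin{lemma}\label{lem:mass}
Suppose that $\E X^\top X\preceq nI$. Let $F=\{\gamma:\|\gamma-\beta\|\le\|\beta\|/4\}$, and let $\pi_0(d\gamma)\propto e^{-20n\|\gamma\|^2}\pi(d\gamma)$. If $P_\beta(\beta^\pi\in F)\ge1/2$, then
\[
\pi_0(F)\ge\exp\bigl(-14-100n\|\beta\|^2\bigr).
\]
\end{lemma}

The measure $\pi_0$ is the posterior of $\pi$ after $40n$ observations of each coordinate, all equal to zero. Thus a sampler for $\pi$ is also a sampler for $\pi_0$.

\subsection{A feasible prior cannot have this mass}

There are $\binom pk$ supports, so a prior can give each of them mass $e^{-k\log p}$. A feasible prior must give almost all of them far less. We show this by a reduction from the following problem. Throughout, $c=10^{-3}$.

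An instance of $\Gap(q)$ is a rational affine subspace $\cA\subset\R^m$, where $q$ divides $m$. The task is to distinguish between two cases.
\begin{itemize}
\item[] \textsc{Yes}: $\cA$ contains a vector of zeros and ones with exactly $m/q$ ones.
\item[] \textsc{No}: every $w\in\cA$ has at least $cm$ entries with $|w_i|\ge c/q$.
\end{itemize}

\begin{lemma}\label{lem:gap}
$\Gap(q)$ is NP-hard for every fixed integer $q\ge2$.
\end{lemma}

It is essential that $c$ does not depend on $q$. The proof is in Technical Discussion \ref{tech:gap}.

\begin{theorem}\label{th:red}
For every rational $0<\delta<1/2$ there are constants $q,C$ and a randomized algorithm with the following properties. The algorithm is given an instance of $\Gap(q)$ in $\R^m$, integers $k\ge m$ and $p\ge Ck$, a power of two $a\le1$, and a sampler for a probability measure $\pi_0$ on $\R^p$. It runs in time polynomial in $p$, $1/a$ and the length of the instance. It never accepts a \textsc{No} instance. It accepts every \textsc{Yes} instance with probability at least $1/5$, provided that
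\begin{equation}\label{eq:mass}
\pi_0\bigl\{\gamma:\|\gamma-a1_S\|\le a\sqrt k/4\bigr\}\ge\exp\bigl(-k(p/k)^{1/2-\delta}\bigr)
\end{equation}
for at least a fraction $e^{-k}$ of the sets $S$ of size $k$.
\end{theorem}

Here is the idea. Suppose that the prior gives mass $e^{-h}$ to having $k$ randomly chosen coordinates of size $a$. We place a \textsc{Yes} instance on about $qk$ random coordinates, and supply data that force the posterior close to the affine space. If the sampler returns a sparse point of this space, the instance is solved. Otherwise it returns a point with about $qk$ entries of size at least about $a/q$. Such points can compete with the sparse solution only if their prior mass is at least $e^{-O(h)}$.

So each failure of the sampler to solve the instance tells us something new about the prior, and we can repeat the argument with $qk$ and $a/q$. The repetition ends when the entries are of size $a\sqrt{k/p}$, the size of an average coordinate of a vector with norm $a\sqrt k$. By then there are about $\sqrt{kp}$ of them. No prior can make that many random coordinates unusually large at a cost of less than one unit of $h$ each.

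The main difficulty is that the new entries have unknown values, while the next round needs values that we prescribe. Lemma \ref{lem:exact} obtains prescribed values with a loss of only a power of $\log q$. This is what gives the exponent $1/2$.

\begin{Technical}[Sparse or spread points of an affine space]\label{tech:gap}
We prove Lemma \ref{lem:gap}. The use of a subspace to encode smooth label cover, and the decoding with two thresholds, follow Guruswami, Raghavendra, Saket and Wu (2016) and Bri\"et, Regev and Saket (2017). We need the following theorem of the first paper, in the form stated in the second.

\medskip
\emph{For every $\zeta>0$ there is an integer $t$ such that, for every $\eta>0$, there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard. We are given a regular graph $(V,E)$ and a map $\varphi_{e,v}:\Sigma\to\Sigma'$ for every edge $e$ and endpoint $v$. Each map is at most $t$-to-one. For every $v$ and distinct $i,j\in\Sigma$, at most a fraction $\eta$ of the edges at $v$ have $\varphi_{e,v}(i)=\varphi_{e,v}(j)$. A labeling $(i_v)$ satisfies $e=uv$ if $\varphi_{e,u}(i_u)=\varphi_{e,v}(i_v)$. The task is to distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than a fraction $\zeta$.}
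\medskip

Take $\zeta=(20q)^{-2}$ and $\eta=(20qt^2)^{-2}$. Consider the real arrays $(x_{v,i})$ that satisfy
\[
\sum_ix_{v,i}=1,\qquad
\sum_{i:\varphi_{e,u}(i)=j}x_{u,i}=\sum_{i:\varphi_{e,v}(i)=j}x_{v,i}
\]
for all vertices $v$, edges $e=uv$ and $j\in\Sigma'$. Let $\cA$ be the image of this set under the linear map
\[
w_{v,\omega}=\sum_{i:\omega_i=1}x_{v,i},\qquad v\in V,\quad\omega\in\{1,\dots,q\}^\Sigma .
\]
Here $m=|V|q^{|\Sigma|}$, and $\cA$ is computed in polynomial time. A labeling that satisfies all edges gives $w_{v,\omega}=1\{\omega_{i_v}=1\}$, so $\cA$ is then a \textsc{Yes} instance.

Conversely, suppose that some $w\in\cA$ has fewer than $cm$ entries of absolute value at least $\tau=c/q$. We find a labeling that satisfies more than a fraction $\zeta$ of the edges. Let $\omega$ be uniform, and call $v$ quiet if $P(|w_{v,\omega}|\ge\tau)\le0.01$. At least $9/10$ of the vertices are quiet.

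Fix a quiet $v$, and put $\sigma=4\tau$. For $0\le s\le1/\sigma$ we have $|\E e^{\mathrm isw_{v,\omega}}-1|\le0.27$. Hence
\[
\frac14\le\bigl|\E e^{\mathrm isw_{v,\omega}}\bigr|^2
=\prod_i\Bigl(1-\frac2q\Bigl(1-\frac1q\Bigr)(1-\cos sx_{v,i})\Bigr)
\le e^{-\frac1q\sum_i(1-\cos sx_{v,i})}.
\]
Take logarithms, average over $s$, and use $1-\sin z/z\ge\min(z^2,1)/7$. This gives
\begin{equation}\label{eq:KR}
\sum_i\min\bigl(x_{v,i}^2/\sigma^2,1\bigr)\le10q .
\end{equation}
Moreover, $\max_i|x_{v,i}|>10\sigma$. Otherwise \eqref{eq:KR} would bound the variance of $w_{v,\omega}$ by $1000\sigma^2=16000\tau^2$. Its mean is $1/q=1000\tau$, so Chebyshev's inequality would give $P(|w_{v,\omega}|<\tau)<0.02$, and $v$ would not be quiet.

Let $S_v=\{i:|x_{v,i}|\ge\sigma\}$ and $T_v=\{i:|x_{v,i}|\ge\sigma/t\}$. By \eqref{eq:KR}, $|S_v|\le10q$ and $|T_v|\le10qt^2$ for quiet $v$. Call an edge $e$ good if each endpoint $v$ is quiet and $\varphi_{e,v}$ is injective on $T_v$. By regularity, the fraction of good edges is at least $1-2/10-\eta(10qt^2)^2>1/2$.

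Let $e=uv$ be good. Choose $i$ with $|x_{u,i}|>10\sigma$, and put $j=\varphi_{e,u}(i)$. The other labels in this fiber are outside $T_u$, so the sum over the fiber exceeds $9\sigma$ in absolute value. The fiber of $j$ at $v$ has the same sum. It contains at most one label of $T_v$, and its other labels contribute at most $\sigma$. Therefore it contains a label of $S_v$. Choosing independent uniform labels from the sets $S_v$ at the quiet vertices now satisfies an expected fraction of at least $\frac12(10q)^{-2}>\zeta$ of the edges. \qed
\end{Technical}

\subsection{What is not claimed}

Feasibility is a worst-case notion. The data sets in the reduction are constructed, not drawn from the model. The theorem does not exclude samplers that work for most data from a given design.

These data sets have polynomial size, but may have more than $n$ rows. The theorem therefore does not apply to an F-Bayesian who can compute her posterior for one sample size, and replaces the prior when the sample grows. In this sense it supports Ritov's claim that the prior has to follow the sample size.

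Finally, we judge the whole posterior. A point summary, such as the mode, may be accurate when the posterior is not. The constants in the lower bound are very large, and we do not know whether its factor $(p/k)^{-\delta}$ can be removed.

\appendix
\vspace{2ex}
\noindent\textbf{\Large Appendix}

\section{A detailed analysis of the reduction}\label{app:red}

Let $q=2^\ell$ and $B=\ell^7$, where $\ell$ is an integer constant. All numerical inequalities in the three lemmas below hold once $\ell$ exceeds an absolute constant.

A \emph{level} is a quintuple $(\nu,r,v,N,h)$. Here $N$ is a positive integer, $r,v,h>0$, and $\nu$ is a finitely supported law of a rational vector $g\in\R^p$ such that
\[
\E\ip g\gamma^2\le v\quad\text{whenever }\|\gamma\|\le r .
\]
For $\bg=(g_1,\dots,g_M)$ put
\[
E(\bg)=\bigl\{\gamma:\ \|\gamma\|\le r,\ \ 1\le|\ip{g_i}\gamma|<q\text{ for all }i\le M\bigr\}.
\]
We say that $\pi_0$ \emph{reaches} the level if, for independent $g_1,\dots,g_N$ with law $\nu$,
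\[
P\bigl(\pi_0(E(g_1,\dots,g_N))\ge e^{-h}\bigr)\ge\ell^{-N}.
\]

\begin{applemma}\label{lem:end}
If $\pi_0$ reaches a level with $v\le q^{-5}$, then $h\ge3\ell N$.
\end{applemma}

\begin{proof}
By Fubini's theorem and Markov's inequality, $\ell^{-N}e^{-h}\le\E\,\pi_0(E(\bg))\le v^N$. Hence $h\ge N(5\ell\log2-\log\ell)\ge3\ell N$.
\end{proof}

Let $\nu^+$ be the law of $\sum_{b=1}^Bs_bg_b$. Here all variables are independent, $g_b\sim\nu$, and $s_b$ is uniform on $\{\pm2^{-j}:1\le j\le3\ell\}$. Since the signs are symmetric, $g^+\sim\nu^+$ satisfies $\E\ip{g^+}\gamma^2\le Bv$ for $\|\gamma\|\le r$.

The next proof uses two known ideas. One is that few random numbers have subset sums close to a given target (Lueker, 1998). The other is to fix coordinates until no value is too popular, as in Alweiss, Lovett, Wu and Zhang (2021).

\begin{applemma}\label{lem:exact}
Suppose that $\pi_0$ reaches a level with $v\le q^{-5}$. Let $1\le K\le N/(3B)$, and let $g_1^+,\dots,g_K^+$ be independent with law $\nu^+$. With probability at least $1-5/q$,
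\[
\pi_0\Bigl\{\gamma:\ \|\gamma\|\le r,\ \sum_{i=1}^K\bigl(\ip{g_i^+}\gamma-1\bigr)^2\le Kq^{-3}\Bigr\}\ge e^{-h}\ell^{-2N}.
\]
\end{applemma}

\begin{proof}
\emph{States.} A state of length $M$ is a family $\mu=(\mu_{\bg})$ of measures, indexed by $\bg\in(\operatorname{supp}\nu)^M$. Each $\mu_{\bg}$ has total mass at most $1$, is carried by $E(\bg)$, and satisfies $\mu_{\bg}\le e^h\pi_0$. Let $\bar\mu$ be the average of $\mu_{\bg}$ under $\nu^{\otimes M}$. Its total mass $|\mu|\le1$ is the weight of the state.

The initial state has length $N$. We set $\mu_{\bg}=\pi_0(\,\cdot\mid E(\bg))$ if $\pi_0(E(\bg))\ge e^{-h}$, and $\mu_{\bg}=0$ otherwise. Its weight is at least $\ell^{-N}$.

We use two operations. We may \emph{restrict} all the measures to one set. We may also \emph{insert} $g\in\operatorname{supp}\nu$, by fixing the first index to be $g$. This gives a state $\mu^g$ of length $M-1$, under which $1\le|\ip g\gamma|<q$ almost everywhere. For $g\sim\nu$ we have $\E|\mu^g|=|\mu|$. Since $\overline{\mu^g}\le\bar\mu/\nu\{g\}$, a property of $\gamma$ that holds $\bar\mu$-almost everywhere continues to hold after either operation.

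\emph{The procedure.} We reveal the $KB$ terms $(s,g)$ of $g_1^+,\dots,g_K^+$ one at a time. Each term is either used or skipped. While working on one of the $K$ sums, put
\[
R(\gamma)=1-\sum s\ip g\gamma ,
\]
where the sum is over the terms of that sum used so far. We maintain $0\le R\le1$ almost everywhere. For each term we take four steps.
\begin{enumerate}
\item Partition $[0,1]$ into the intervals $(2^{-j-1},2^{-j}]$, $0\le j<2\ell$, and the last interval $[0,q^{-2}]$. Restrict $R$ to the interval with the largest $\bar\mu$-mass.
\item As long as some $g'\in\operatorname{supp}\nu$ has $|\mu^{g'}|>\ell^4|\mu|$, insert it. Call these insertions auxiliary.
\item Reveal $(s,g)$, and put $u=|\mu|^{-1}\int\ip g\gamma^2\,d\bar\mu$. Suppose that Step 1 selected $(2^{-j-1},2^{-j}]$ and that $|\mu^g|\ge|\mu|/2$. Among the $2\ell$ intervals $\pm[2^{j'},2^{j'+1})$, $0\le j'<\ell$, select the one in which $\ip g\gamma$ has the largest $\overline{\mu^g}$-mass. If $s=\pm2^{-j-j'-2}$, with the sign of this interval, then \emph{use} the term: insert $g$ and restrict $\ip g\gamma$ to the interval.
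\item In all other cases \emph{skip} the term, and restrict to $\{\ip g\gamma^2\le2u\}$.
\end{enumerate}
Ties are broken by a fixed rule. A used term satisfies
\[
R/4\le2^{-j-2}\le s\ip g\gamma<2^{-j-1}<R .
\]
So it leaves $R$ nonnegative and multiplies it by at most $3/4$.

\emph{The weight.} Step 1 divides the weight by at most $2\ell+1$. Using a term divides it by at most $4\ell$. Skipping divides it by at most $2$, by Markov's inequality. Thus each term costs a factor of at most $\ell^3$. After $A$ auxiliary insertions the weight is at least $\ell^{-N-3KB+4A}\ge\ell^{-2N+4A}$. Since it is at most $1$, we always have $A\le N/2$. There are therefore at most $N/2+KB<N$ insertions, and the length never falls to zero. The final measure $\bar\mu\le e^h\pi_0$ has mass at least $\ell^{-2N}$.

\emph{The error.} After Step 2 the state depends only on earlier terms. Given these terms, $\E u\le v$, and
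\[
|\mu|=\E|\mu^g|\le\tfrac12|\mu|+\ell^4|\mu|\,P\bigl(|\mu^g|\ge|\mu|/2\bigr).
\]
The multiplier $s$ is independent of $g$ and takes $6\ell$ values. Hence, unless Step 1 selected the last interval, the term is used with conditional probability at least $1/(12\ell^5)$.

We have $R\le q^{-2}$ once the last interval is selected, and also after $5\ell$ uses. The probability that neither happens in a given sum is at most
\[
P\bigl(\mathrm{Bin}(\ell^7,1/(12\ell^5))<5\ell\bigr)\le e^{-\ell^2/96}\le q^{-4}.
\]
Let $R_i=1$ if neither happens in the $i$th sum, and $R_i=q^{-2}$ otherwise. Let $u_{i1},\dots,u_{iB}$ be the values of $u$ for this sum. Since $|s|\le1/2$, almost everywhere under the final measure,
\[
\bigl(\ip{g_i^+}\gamma-1\bigr)^2\le2R_i^2+2\Bigl(\frac12\sum_b\sqrt{2u_{ib}}\Bigr)^2\le2R_i^2+B\sum_bu_{ib}.
\]
The right side does not depend on $\gamma$, and its expectation is at most $4q^{-4}+B^2v\le5q^{-4}$. With probability at least $1-5/q$, its sum over $i$ is at most $Kq^{-3}$. In that case the set in the lemma carries the final measure, which proves the claim.
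\end{proof}

\noindent\textbf{The test at a level.} Let $\cA_1\subset\R^m$ be a nonempty instance of $\Gap(q)$, with $m/q\le N/(3B)$. Let $\cA\subset\R^d$ be the product of $\lfloor qN/(3Bm)\rfloor$ copies of $\cA_1$, and put $K=d/q$. Then
\[
N/(6B)\le K\le N/(3B),
\]
and both the \textsc{Yes} and the \textsc{No} property pass from $\cA_1$ to $\cA$. Draw a $d\times p$ matrix $G$ with independent rows from $\nu^+$. Put $H=h+\ell N$,
\[
L(\gamma)=\frac{\operatorname{dist}(G\gamma,\cA)^2}{2Kq^{-3}}+\frac{\|G\gamma\|^2}{4K}+\frac{\|\gamma\|^2}{r^2},
\qquad\pi^*(d\gamma)\propto e^{-HL(\gamma)}\pi_0(d\gamma).
\]
As $L$ is a sum of squares of affine functions, $\pi^*$ is a posterior of $\pi_0$. Run the sampler, with tolerance $\varepsilon$ such that $\varepsilon^2\|G\|^2\le Kq^{-3}$, and call its output $\tilde\gamma$. Let $w$ be the orthogonal projection of $G\tilde\gamma$ on $\cA$. The test accepts if $w$ has fewer than $cd$ entries with $|w_i|\ge c/q$. It never accepts a \textsc{No} instance.

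The \emph{next level} is defined as follows. The law $\nu'$ is that of $(2q/c)g^+$, where $g^+\sim\nu^+$, and
\begin{equation}\label{eq:next}
r'=3r,\qquad v'=q^2\ell^8v,\qquad N'=\lceil cd/2\rceil,\qquad h'=4h+\ell N'.
\end{equation}
This is a level because $9(2q/c)^2B\le q^2\ell^8$. The bounds on $K$ give
\begin{equation}\label{eq:growth}
8N\le qN/\ell^8\le N'\le qN .
\end{equation}

\begin{applemma}\label{lem:step}
Suppose that $\pi_0$ reaches a level with $v\le q^{-5}$, and that $\cA_1$ is a \textsc{Yes} instance. Then either the test accepts with probability at least $1/4$, or $\pi_0$ reaches the next level.
\end{applemma}

\begin{proof}
Fix a vector $x\in\cA$ of zeros and ones, with $K$ ones. Apply Lemma \ref{lem:exact} to the rows of $G$ with $x_i=1$, and let $F_0$ be the set in that lemma. Condition on these rows, and suppose that $\pi_0(F_0)\ge e^{-h}\ell^{-2N}$.

The other rows are independent of $F_0$. So the average of $\sum_{i:x_i=0}(G\gamma)_i^2$ under $\pi_0(\,\cdot\mid F_0)$ has expectation at most $dBv\le KBq^{-4}$. With probability at least $1-2B/q$ this average is at most $Kq^{-3}/2$. The sum is then at most $Kq^{-3}$ on at least half of the mass of $F_0$. Consequently, with probability at least $0.99$,
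\begin{equation}\label{eq:goodG}
\pi_0\bigl\{\gamma:\ \|\gamma\|\le r,\ \|G\gamma-x\|^2\le2Kq^{-3}\bigr\}\ge\tfrac12e^{-h}\ell^{-2N}\ge e^{-H}.
\end{equation}
On this set $L\le3$. Thus \eqref{eq:goodG} implies $\int e^{-HL}d\pi_0\ge e^{-4H}$, and therefore
\begin{equation}\label{eq:dom}
\pi^*\le e^{4H}\pi_0,\qquad\pi^*(L>9)\le e^{-5H}\le0.01 .
\end{equation}

Suppose that the test accepts with probability less than $1/4$. Couple $\tilde\gamma$ with $\gamma\sim\pi^*$. With probability at least $1-0.01-0.01-\frac14-\frac14=0.48$, all of the following hold: \eqref{eq:goodG}, $L(\gamma)\le9$, $\|\tilde\gamma-\gamma\|\le\varepsilon$, and the test does not accept. On this event,
\[
\|\gamma\|\le3r,\qquad\|G\gamma\|^2\le36d/q,\qquad
\|w-G\gamma\|^2\le(1+\sqrt{18})^2Kq^{-3}\le28dq^{-4}.
\]
At least $cd$ entries have $|w_i|\ge c/q$. At most $112d/(c^2q^2)\le cd/4$ entries have $|w_i-(G\gamma)_i|>c/(2q)$. At most $144d/(c^2q)\le cd/4$ entries have $|(G\gamma)_i|\ge c/2$. So $\gamma$ belongs to
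\[
E_G=\bigl\{\gamma:\ \|\gamma\|\le r',\ \ 1\le(2q/c)|(G\gamma)_i|<q\text{ for at least }N'\text{ indices }i\bigr\}.
\]
It follows that, with probability at least $1/4$ over $G$, both \eqref{eq:goodG} and $\pi^*(E_G)\ge1/5$ hold. By \eqref{eq:dom}, $\pi_0(E_G)\ge e^{-4H}/5$ for these $G$.

There are $\binom d{N'}\le(2e/c)^{N'}\le(\ell/5)^{N'}$ sets of $N'$ rows. For each of these matrices $G$, some set of $N'$ rescaled rows $\bg$ has, with the radius $r'$ in the definition of $E(\bg)$,
\[
\pi_0(E(\bg))\ge e^{-4H}\ell^{-N'}\ge e^{-h'} .
\]
The last inequality uses $4\ell N+N'\log\ell\le\ell N'$, which follows from \eqref{eq:growth}. The rows are independent and identically distributed. By a union bound, the first $N'$ rows have this property with probability at least $\frac14(\ell/5)^{-N'}\ge\ell^{-N'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:red}]
Choose $\ell$ so large that the lemmas apply and
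\begin{equation}\label{eq:ell}
q/(4\ell^8)\ge(q^2\ell^8)^{(1-\delta)/2}.
\end{equation}
Put $D=k(p/k)^{1/2-\delta}$. At level $0$, let $\nu_0$ be the law of $(2/a)e_j$, where $e_j$ is a uniformly chosen coordinate vector, and let
\[
r_0^2=4ka^2,\qquad v_0=16k/p,\qquad N_0=\lceil k/2\rceil,\qquad h_0=\lceil D\rceil+k\le3D .
\]
Define the further levels by \eqref{eq:next}. The condition $m/q\le N_i/(3B)$ holds at all of them, since $m\le k$ and $q\ge6B$. Take $C\ge16q^5$, and let $I\ge0$ be the last index with $v_I\le q^{-5}$. The algorithm rejects if the affine space is empty or is at distance more than $\sqrt m$ from the origin, since such an instance is not \textsc{Yes}. Otherwise it runs the tests at levels $0,\dots,I-1$, and accepts if one of them accepts.

\emph{Level $0$ is reached.} Draw $k$ independent uniform indices. They are distinct with probability at least $k!/k^k\ge e^{-k}$. So with probability at least $e^{-2k}$ they form a set $S$ of size $k$ that satisfies \eqref{eq:mass}. Every $\gamma$ in the ball in \eqref{eq:mass} has $\|\gamma\|\le r_0$, and has $1\le2\gamma_j/a\le3$ for at least $3k/4$ of the indices $j\in S$. Hence some $N_0$ of the $k$ vectors form a $\bg$ with $\pi_0(E(\bg))\ge2^{-k}e^{-D}\ge e^{-h_0}$. By a union bound, the first $N_0$ vectors have this property with probability at least $(2e^2)^{-k}\ge\ell^{-N_0}$.

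\emph{Some test accepts.} Suppose that the instance is \textsc{Yes}, and that every test accepts with probability less than $1/4$. By Lemma \ref{lem:step}, level $I$ is reached. Induction with \eqref{eq:next} and \eqref{eq:growth} gives $h_I\le4^Ih_0+2\ell N_I$, while Lemma \ref{lem:end} gives $h_I\ge3\ell N_I$. So $4^Ih_0\ge N_I$. By the maximality of $I$ and $q^2\ell^8\le q^3$, we have $(q^2\ell^8)^I\ge q^{-8}/v_0$. Together with \eqref{eq:growth} and \eqref{eq:ell}, this yields
\[
3k\Bigl(\frac pk\Bigr)^{1/2-\delta}\ge h_0\ge N_0\Bigl(\frac q{4\ell^8}\Bigr)^I
\ge\frac k2\Bigl(\frac p{16q^8k}\Bigr)^{(1-\delta)/2}.
\]
This is false when $p/k\ge C$ and $C$ is large. So some test accepts with probability at least $1/4$.

\emph{Running time.} The levels do not depend on $\pi_0$, and the procedure of Lemma \ref{lem:exact} is used only in the analysis. We have $q^I\le p$. A row of $G$ at level $i<I$ is generated from $B^{i+1}\le p$ coordinate vectors, and its norm is at most $(2/a)(2qB/c)^{i+1}$. Hence $d$, $H$, $1/r$, $\|G\|$ and $1/\varepsilon$ are polynomially bounded.

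The projection on $\cA$ is rational and is computed in polynomial time. Its linear part has norm at most $1$, and $\operatorname{dist}(0,\cA)\le\sqrt d$. The three coefficients in $2HL$ are positive rationals. Each is a sum of polynomially many rational squares: write $i/j=ij/j^2$ and expand $ij$ in base $2$. Thus $2HL(\gamma)=\|y-X\gamma\|^2$ for a rational data set of polynomial size with polynomially bounded entries, to which the sampler applies. Finally, generating the uniform variables from fair bits changes the acceptance probability by less than $1/20$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
Let $Z=\int e^{-20n\|\gamma\|^2}d\pi$. With $u=\gamma-\beta$, the likelihood ratio is $\Lambda=\exp(\xi^\top Xu-\frac12\|Xu\|^2)$. It satisfies $\E\Lambda=1$ and
\[
\E|\log\Lambda|\le\sqrt n\|u\|+\tfrac n2\|u\|^2\le1+2n\|\beta\|^2+2n\|\gamma\|^2 .
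\]
By Markov's inequality, each of the following has probability at least $9/10$:
\[
\int_F\Lambda\,d\pi\le10\pi(F),\qquad
\int\log\Lambda\,d\pi_0\ge-10-20n\|\beta\|^2-20n\int\|\gamma\|^2d\pi_0 .
\]
On the second event, Jensen's inequality gives
\[
\int\Lambda\,d\pi=Z\int\Lambda e^{20n\|\gamma\|^2}d\pi_0\ge Ze^{-10-20n\|\beta\|^2}.
\]
By assumption, the posterior mass of $F$ is at least $1/4$ with probability at least $1/3$. The three events therefore intersect, and $\pi(F)\ge Ze^{-10-20n\|\beta\|^2}/40$. Since $\|\gamma\|\le2\|\beta\|$ on $F$, we have $\pi_0(F)\ge e^{-80n\|\beta\|^2}\pi(F)/Z$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Since $ka^2>\Delta/4$, the first assertion follows from the second. Suppose that the second is false. Then, for all large $p$, Lemma \ref{lem:mass} applies to $\beta=a1_S$ for at least a fraction $e^{-k}$ of the sets $S$. Fix a rational $\delta'\in(0,\delta)$. As $p/k\to\infty$, for large $p$,
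\[
14+100nka^2\le114k(p/k)^{1/2-\delta}\le k(p/k)^{1/2-\delta'} .
\]
So $\pi_0$ satisfies \eqref{eq:mass} with $\delta'$, and we have a sampler for it. By Theorem \ref{th:red}, we can decide $\Gap(q)$ in every dimension $m\le k_p$, with one-sided error, in time polynomial in $p$ and the length of the instance. We need not be able to compute $k$, $n$ or $a$. They have polynomially many possible values, since $a^2\ge\frac14\min(1/k,1/n)$. We try them all, and a wrong value never causes a \textsc{No} instance to be accepted.

In case (a), take $p=m^{\lceil1/\alpha\rceil}$, or a large constant if that is larger. Lemma \ref{lem:gap} then gives $\NP=\RP$.

In case (b), Lemma \ref{lem:gap} maps a 3SAT formula with $s$ variables and no repeated clauses to an instance with $m\le s^{C_1}$, where $C_1$ depends only on $\delta$. Put $C_\delta=2C_1$ and $p=3^{\lceil\sqrt s\,\rceil}$. Then $k_p\ge m$, and the formula is decided in time $2^{O(\sqrt s)}$. In both cases the hypothesis is contradicted.
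\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Theorem 1 of Raskutti et al.\ (2010) states that, for absolute constants $c_1,c_2>0$, with probability at least $1-c_1e^{-c_2n}$,
\begin{equation}\label{eq:RWY}
\|Xz\|\ge\tfrac14\sqrt n\,\|z\|-9\sqrt{\log p}\,\|z\|_1\quad\text{for all }z\in\R^p .
\end{equation}
Let $\|X\|$ and $\|X\|_F$ be the operator and Frobenius norms. If $C$ is large, then with probability at least $0.9$ we have \eqref{eq:RWY} and
\[
\|X\|^2\le8(n+p),\qquad\|X^\top\xi\|_\infty\le\lambda/4,\qquad\|X\|_F^2+\|X^\top\xi\|^2\le40np .
\]
The first two are Gaussian tail bounds, and the third is Markov's inequality. Fix such data. Let $S$ be the support of $\beta$, and put
\[
\kappa=\max\{k,\ n^2p\log^2p/\lambda^4\},\qquad t=2\log p/\lambda .
\]
For large $C$ the assumptions give $t^2\|X\|^2\le1/4$ and $108\sqrt{\kappa\log p/n}\le1/8$.

The posterior law of $u=\gamma-\beta$ is proportional to $\Lambda(u)e^{W(u)}\pi(du)$, where $\Lambda$ is as above and
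\[
W(u)=\lambda\bigl(\|u\|_1+\|\beta\|_1-\|\beta+u\|_1\bigr)\in\bigl[0,\,2\lambda\|u_S\|_1\bigr].
\]
By Jensen's inequality, its normalizing constant is at least $\exp(-\|X\|_F^2/\lambda^2)$.

Write $u=u'+u''$, where $u'$ keeps the coordinates with $j\in S$ or $|u_j|>t$. Then
\[
\|u''\|\le t\sqrt p\le2\lambda\sqrt\kappa/n,\qquad
\E_\pi e^{\lambda\|u'\|_1/2}\le2^k(1+2/p)^p\le e^{k+2}.
\]
Under $\pi$, given $u'$, the coordinates of $u''$ are independent, symmetric and bounded by $t$. We drop the term $-\frac12\|Xu''\|^2$ from $\log\Lambda(u)$ and apply Hoeffding's lemma:
\begin{align*}
\E_\pi\bigl(\Lambda(u)\mid u'\bigr)
&\le\Lambda(u')\exp\Bigl(\frac{t^2}2\|X^\top(\xi-Xu')\|^2\Bigr)\\
&\le\exp\Bigl(\frac\lambda4\|u'\|_1-\frac14\|Xu'\|^2+t^2\|X^\top\xi\|^2\Bigr).
\end{align*}
Since $W\le2\lambda\sqrt\kappa\|u'\|$, it follows that
\[
\E_\pi\Lambda e^{W+\lambda\sqrt\kappa\|u'\|}\le\exp\Bigl(k+2+t^2\|X^\top\xi\|^2+\sup_z\Psi(z)\Bigr),
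\]
where $\Psi(z)=3\lambda\sqrt\kappa\|z\|-\frac\lambda4\|z\|_1-\frac14\|Xz\|^2$. If $\Psi(z)>0$, then $\|z\|_1\le12\sqrt\kappa\|z\|$, and \eqref{eq:RWY} gives $\|Xz\|\ge\sqrt n\|z\|/8$. Hence $\sup\Psi\le576\lambda^2\kappa/n$.

The quantities $k+2$, $t^2\|X^\top\xi\|^2$ and $\|X\|_F^2/\lambda^2$ are also $O(\lambda^2\kappa/n)$. So the posterior expectation of $\exp(\lambda\sqrt\kappa\|u'\|)$ is at most $\exp(O(\lambda^2\kappa/n))$. By Markov's inequality, $\|u\|=O(\lambda\sqrt\kappa/n)$ with posterior probability at least $2/3$. As $0.9\cdot\frac23>\frac12$, this proves the bound on $\rho$.

For feasibility, consider any data set with $n'$ rows and entries in $[-1,1]$. Jensen's inequality gives $\int e^{-\|y-X\gamma\|^2/2}d\pi\ge e^{-n'(p+1)}$. The prior has exponential tails, so all but $0.01$ of the posterior mass lies in a cube of polynomial side. On this cube the negative log-density is convex, is explicit up to an additive constant, and has a polynomial Lipschitz constant. Such a density can be sampled to the required accuracy in polynomial time (Applegate and Kannan, 1991; Lov\'asz and Vempala, 2007).
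\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 795--815.
\item Applegate, D., and Kannan, R. (1991). Sampling and integration of near log-concave functions. \emph{Proceedings of STOC}, 156--163.
\item Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37, 1705--1732.
\item Bri\"et, J., Regev, O., and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13(15), 1--24.
\item Buhai, R.-D., Ding, J., and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
\item Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Annals of Statistics}, 43, 1986--2018.
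\item Foster, D., Karloff, H., and Thaler, J. (2015). Variable selection is hard. \emph{Proceedings of COLT}.
\item Ghosal, S., Ghosh, J. K., and van der Vaart, A. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 500--531.
\item Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. \emph{Proceedings of ICML}.
\item Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Transactions on Algorithms}, 12(1), Article 6.
\item Kumar, S., Sarkar, P., Tian, K., and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.
\item Kumar, S., Sarkar, P., Tian, K., and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.
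\item Lov\'asz, L., and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 307--358.
\item Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures \& Algorithms}, 12, 51--62.
\item McDonald, C., and Barron, A. R. (2024). Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667.
\item Montanari, A., and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.
\item Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. \emph{SIAM Journal on Computing}, 24, 227--234.
\item Park, T., and Casella, G. (2008). The Bayesian lasso. \emph{Journal of the American Statistical Association}, 103, 681--686.
\item Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{Journal of Machine Learning Research}, 11, 2241--2259.
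\item Ritov, Y. (2025). From Thomas Bayes to big data: On the feasibility of being a subjective Bayesian. arXiv preprint.
\item Ritov, Y., Bickel, P. J., Gamst, A. C., and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? \emph{Statistical Science}, 29, 619--639.
\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B}, 58, 267--288.
\item Yang, Y., Wainwright, M. J., and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Annals of Statistics}, 44, 2497--2532.
\item Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{Proceedings of COLT}.
\end{list}

\end{document}
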